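# Wolfe duality via perturbations without primal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wolfe type dual attached via perturbations to the problem of minimizing $f+g\circ A$ admits only multipliers that are exact subgradients. We determine when, for coercive lower semicontinuous data on Banach spaces, it nevertheless has the optimal value of the Fenchel dual. This holds for all such quasiconvex data if and only if $A$ is Tauberian and the perturbation space has the Radon-Nikodým property. It holds for all such data with convex weakly lower semicontinuous hulls if and only if $A$ is upper semi-Fredholm and the perturbation space has the convex point of continuity property. The latter statement rests on a Bishop-Phelps theorem for points of weak-to-norm continuity. For convex data, $A$ must be Tauberian, and this suffices in the presence of the convex point of continuity property. Under these two conditions, together with growth and regularity hypotheses, we obtain asymptotic strong duality for convex vector problems with a finite-dimensional image space.

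**Keywords.** Wolfe duality, convex subdifferentials, Bishop-Phelps theorem, Radon-Nikodým property, convex point of continuity property, vector duality

**AMS subject classification.** 49N15, 46B22, 90C26, 90C29

## 1 Introduction and preliminaries

Boţ and Grad [4, 5] embedded the duality concept of Wolfe [22] into perturbation theory. Their duals satisfy weak duality without any convexity hypothesis. Their strong duality statements start from a solution to the primal problem. In a nonreflexive space such a solution may be missing even for coercive convex data, and then it is not clear whether the Wolfe dual has any feasible point. Conjugate duality needs no primal solution. We therefore ask when the Wolfe dual is as good as the conjugate dual obtained from the same perturbation.

We answer this question for the perturbation $f(x)+g(Ax+y)$ and three classes of coercive data on Banach spaces, by necessary and sufficient conditions on the operator and on the perturbation space (Theorem 4). The answer comes from two results on subgradients.

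- The Brøndsted-Rockafellar theorem on the density of subgradients extends, for two functions simultaneously, to lower semicontinuous functions with convex weakly lower semicontinuous hulls exactly in the spaces with the convex point of continuity property (Theorem 2).
- It extends to lower semicontinuous quasiconvex functions exactly in the spaces with the Radon-Nikodým property (Theorem 3).

For convex data we obtain sufficient conditions and equivalent formulations (Theorems 5 and 6), but no intrinsic characterization of the spaces. Vector problems are treated in Theorem 7.

The closest earlier work belongs to the geometry of Banach spaces. Support functionals of a bounded closed convex set are always dense [2]. For arbitrary bounded closed sets this characterizes the Radon-Nikodým property, by results of Huff and Morris [15] and Bourgain [6]; see [7] for weakly closed sets and [21] for functions. Theorem 4(a) is essentially a translation of these results, and the new part of Theorem 3 is that quasiconvex functions already force the property. Edelstein and Thompson [12] found two convex bodies in $c_0$ without a common nonzero support functional. Borwein, Jiménez-Sevilla and Moreno [3] excluded such pairs of unit balls in spaces with the convex point of continuity property. Theorem 2 passes from existence to density, admits nonconvex data and has a converse. Related differentiability results can be found in [10], and variational principles with nonlinear perturbations in [14].

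All spaces are real Banach spaces, and topological notions refer to the norm unless stated otherwise. By $\delta_S$ and $\sigma_S$ we denote the *indicator* and *support functions* of a set $S$. For a proper function $h:Y\to\mathbb R\cup\{+\infty\}$, convex or not, $h^*$ is its *conjugate*, and $y^*\in\partial h(y)$ means that $y$ minimizes $h-y^*$. We put
$$R(h)=\bigcup_{y\in Y}\partial h(y),\qquad U(h)=\operatorname{int}(\operatorname{dom}h^*),$$
and denote by $\tilde h$ the *weakly lower semicontinuous hull* of $h$, whose epigraph is the weak closure of $\operatorname{epi}h$. A proper function $h$ is called

- *coercive* if $h\ge a\|\cdot\|-b$ for some $a,b>0$,
- *quasiconvex* if its sublevel sets are convex,
- *relaxable* if it is lower semicontinuous and $\tilde h$ is convex.

For instance, the indicator function of the set of $\{0,1\}$-valued functions in $L^2[0,1]$ is relaxable. A proper lower semicontinuous function is convex if and only if it is both quasiconvex and relaxable.

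The function $h^*$ is locally Lipschitz on $U(h)$, and $y^*\in U(h)$ if and only if $h-y^*$ is coercive. In particular,
$$y_\alpha^*\in\partial h(y_\alpha),\quad y_\alpha^*\to y^*\in U(h)\quad\Longrightarrow\quad (y_\alpha)\text{ is eventually bounded}.\tag{1}$$

The space $Y$ has the *convex point of continuity property* (CPCP) if each nonempty bounded convex subset has nonempty relatively weakly open subsets of arbitrarily small diameter. It has the *Radon-Nikodým property* (RNP) if each bounded operator $L^1[0,1]\to Y$ is represented by an essentially bounded Bochner measurable function (see [11]). The RNP implies the CPCP, and the predual of the James tree space shows that the converse fails (see [13]).

A bounded linear operator $A:X\to Y$ is *Tauberian* if $(A^{**})^{-1}(Y)=X$. It is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel.

Besides the theorems of Ekeland, James and Kaplansky we use the following facts.

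**(F1)** If $p$ is proper, convex and lower semicontinuous and $p(z)+p^*(z^*)-\langle z^*,z\rangle\le\varepsilon$, then there are $w$ and $w^*\in\partial p(w)$ with $\|w-z\|\le\sqrt\varepsilon$ and $\|w^*-z^*\|\le\sqrt\varepsilon$ (see [8]).

**(F2)** If $Y$ has the RNP and $h$ is proper and lower semicontinuous, then $R(h)$ contains a dense $G_\delta$ subset of $U(h)$ (see [9, 17, 21]).

**(F3)** If $A$ is not Tauberian, then some bounded set that is not relatively weakly compact has a relatively compact image under $A$ (see [16]).

**(F4)** If $A$ is not upper semi-Fredholm, then its restriction to some closed infinite-dimensional subspace is compact (see [18, Proposition 2.c.4]).

## 2 General results on common subgradients

Let $p:Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We endow
$$G(p)=\{(z,z^*)\in Y\times U(p):z^*\in\partial p(z)\}$$
with the product $\tau$ of the weak topology of $Y$ and the norm topology of $Y^*$.

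**Definition 1.** An element $z\in\operatorname{dom}p$ is a *Kadec point* of $p$ if every net $(z_\alpha)$ that converges weakly to $z$ and fulfills $\limsup p(z_\alpha)\le p(z)$ converges in norm.

For $p=\delta_S$ these are the points of weak-to-norm continuity of $S$. The difficulty is to find such a point together with a subgradient that is close in norm to a prescribed functional. We achieve this by applying the CPCP to a sublevel set of a Lipschitz regularization of $p$.

**Lemma 1.** *Let $Y$ have the CPCP and let $\eta>0$. Every nonempty $\tau$-open set $O\subseteq G(p)$ contains a nonempty $\tau$-open set whose projection on $Y$ has diameter at most $\eta$.*

**Proof.** Assume the contrary. After a translation and the subtraction of an affine function we may suppose that $(0,0)\in O$ and $p(0)=0$. Then $p$ is nonnegative and coercive. There are $\varepsilon,\rho>0$ and a weakly continuous seminorm $s$ such that
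$$z^*\in\partial p(z),\quad s(z)<\rho,\quad\|z^*\|<3\varepsilon\quad\Longrightarrow\quad(z,z^*)\in O.\tag{2}$$
Rescaling $s$ and $\rho$, we arrange that $s\le\varepsilon\|\cdot\|$. The function
$$\psi(x)=\inf_{z\in Y}\{p(z)+s(z)+\varepsilon\|x-z\|\}$$
is convex and coercive, with $\psi(0)=0$. Thus $D=\{x:\psi(x)<\rho\}$ is nonempty, bounded and convex.

Fix $x\in D$ and let $\chi=p+s+\varepsilon\|x-\cdot\|$. Ekeland's principle provides a point $z$ with $\chi(z)<\rho$ that minimizes $\chi+\frac\varepsilon2\|\cdot-z\|$. The latter function is the sum of $p$ and a convex function with Lipschitz constant $5\varepsilon/2$. By the sum rule there is $z^*\in\partial p(z)$ with $\|z^*\|\le5\varepsilon/2$. As $s(z)<\rho$, relation (2) gives $(z,z^*)\in O$.

By our assumption, there is a net $(z_\alpha,z_\alpha^*)$ in $O$ that $\tau$-converges to $(z,z^*)$ and fulfills $\|z_\alpha-z\|>\eta/2$. Using (1) we get
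$$p(z_\alpha)\le p(z)+\langle z_\alpha^*,z_\alpha-z\rangle\longrightarrow p(z).$$
The points $x_\alpha=x+z_\alpha-z$ converge weakly to $x$, and
$$\limsup\psi(x_\alpha)\le\limsup\big(p(z_\alpha)+s(z_\alpha)+\varepsilon\|x-z\|\big)\le\chi(z)<\rho.$$
So they eventually belong to $D$, while $\|x_\alpha-x\|>\eta/2$. Since $x\in D$ was arbitrary, all nonempty relatively weakly open subsets of $D$ have diameter greater than $\eta/2$. This contradicts the CPCP. □

**Theorem 1.** *If $Y$ has the CPCP, then the pairs $(z,z^*)\in G(p)$ for which $z$ is a Kadec point of $p$ are $\tau$-dense in $G(p)$. Their second components are dense in $U(p)$.*

**Proof.** Let $N_0\subseteq Y\times U(p)$ be a $\tau$-open set meeting $G(p)$. By Lemma 1 and the regularity of $\tau$ we can choose $\tau$-open sets $N_n$, $n\ge1$, such that the $\tau$-closure of $N_n$ lies in $N_{n-1}$ and $N_n\cap G(p)$ is nonempty with norm diameter at most $1/n$. The graph of $\partial p$ is norm closed, so completeness yields a pair $(z,z^*)\in G(p)\cap\bigcap_nN_n$. By construction, every net in $G(p)$ that $\tau$-converges to $(z,z^*)$ converges in norm.

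Let $z_\alpha\to z$ weakly with $\limsup p(z_\alpha)\le p(z)$. Then the nonnegative quantities $p(z_\alpha)+p^*(z^*)-\langle z^*,z_\alpha\rangle$ tend to $0$. By (F1) there are, for large $\alpha$, pairs $(w_\alpha,w_\alpha^*)\in G(p)$ with $\|w_\alpha-z_\alpha\|\to0$ and $\|w^*_\alpha-z^*\|\to0$. They $\tau$-converge to $(z,z^*)$, hence they converge in norm. Consequently $\|z_\alpha-z\|\to0$, and $z$ is a Kadec point.

The last assertion follows because, again by (F1), the projection of $G(p)$ on $Y^*$ is dense in $U(p)$. □

At a Kadec point with a suitable subgradient an infimal convolution is exact, and its terms agree with their relaxations.

**Proposition 1.** *Let $h_1,h_2$ be relaxable functions on $Y$ with $U(h_1)\cap U(h_2)\ne\emptyset$, and let $p$ be the lower semicontinuous hull of*
$$z\mapsto\inf\{\tilde h_1(z_1)+\tilde h_2(z_2):z_1+z_2=z\}.$$
*Then $p$ is proper and convex, $p^*=h_1^*+h_2^*$ and $U(p)=U(h_1)\cap U(h_2)$. If $(z,z^*)\in G(p)$ and $z$ is a Kadec point of $p$, then there are $z_1,z_2$ with $z=z_1+z_2$ and $z^*\in\partial h_1(z_1)\cap\partial h_2(z_2)$.*

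**Proof.** The first assertions follow from the formula for the conjugate of an infimal convolution. For the last one, subtract $z^*$ and suitable constants from $h_1$ and $h_2$. This does not affect Kadec points. We may thus assume that $z^*=0$, that $h_1,h_2$ are coercive with infimum $0$, and that $p(z)=0$.

Choose sequences with $a_n+b_n\to z$, $\tilde h_1(a_n)\to0$ and $\tilde h_2(b_n)\to0$. They are bounded, so we can pass to a subnet for which $(a_\alpha)$ converges weak* in $Y^{**}$. Along the product net,
$$a_\alpha+b_\beta=(a_\alpha-a_\beta)+(a_\beta+b_\beta)\longrightarrow z\quad\text{weakly},$$
and $p(a_\alpha+b_\beta)\le\tilde h_1(a_\alpha)+\tilde h_2(b_\beta)\to0$. The convergence therefore holds in norm, which means that $(a_\alpha)$ is norm Cauchy. Let $z_1$ be its limit and $z_2=z-z_1$. Then $\tilde h_1(z_1)=\tilde h_2(z_2)=0$.

There is a net $(w_\gamma)$ converging weakly to $z_1$ with $h_1(w_\gamma)\to0$. Since $p(w_\gamma+z_2)\le h_1(w_\gamma)$ and $z$ is a Kadec point, this net converges in norm, too. Lower semicontinuity gives $h_1(z_1)=0$, that is, $0\in\partial h_1(z_1)$. The same argument applies to $h_2$. □

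**Theorem 2.** *For a Banach space $Y$ the following are equivalent.*

*(i) $Y$ has the CPCP.*

*(ii) For all relaxable $h_1,h_2$ on $Y$, the set $R(h_1)\cap R(h_2)$ contains a dense subset of $U(h_1)\cap U(h_2)$.*

*(iii) Every nonnegative relaxable function $h$ on $Y$ with bounded domain fulfills $R(h)\ne\emptyset$.*

**Proof.** Theorem 1 and Proposition 1 give (i)⇒(ii), and (ii)⇒(iii) is clear.

Assume that (i) fails. Then there are $\eta>0$ and a nonempty bounded convex set $S'$ such that each $x\in S'$ lies in the weak closure of $\{w\in S':\|w-x\|>3\eta\}$. By Kaplansky's theorem, $x$ lies in the weak closure of a countable subset $S_x$ of that set. Take a nonempty countable set $\{a_k:k\ge1\}\subseteq S'$ that is stable under rational convex combinations and contains $S_x$ along with each of its elements $x$. Its closure $S$ is convex, and all nonempty relatively weakly open subsets of $S$ have diameter greater than $3\eta$. Put
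$$h=\delta_S+\sum_{k\ge1}2^{-k}\max\{0,\eta-\|\cdot-a_k\|\}.$$
This function is lower semicontinuous and strictly positive.

A closed ball of radius $\eta$ is weakly closed, so its intersection with $S$ is weakly nowhere dense in $S$. Hence the points of $S$ outside the balls around $a_1,\dots,a_n$ are weakly dense in $S$. At these points $h\le2^{-n}\eta$, and it follows that $\tilde h=\delta_S$. Thus $h$ is relaxable. As $\partial h(y)\neq\emptyset$ would imply $h(y)=\tilde h(y)=0$, we have $R(h)=\emptyset$. □

The following statement shows that quasiconvexity, unlike relaxability, requires as much of the space as lower semicontinuity alone.

**Theorem 3.** *For a Banach space $Y$ the following are equivalent.*

*(i) $Y$ has the RNP.*

*(ii) For all proper lower semicontinuous $h_1,h_2$ on $Y$, the set $R(h_1)\cap R(h_2)$ contains a dense subset of $U(h_1)\cap U(h_2)$.*

*(iii) Every nonnegative proper lower semicontinuous quasiconvex function $h$ on $Y$ with bounded domain fulfills $R(h)\ne\emptyset$.*

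**Proof.** The implication (i)⇒(ii) follows from (F2) and Baire's theorem, and (ii)⇒(iii) is clear.

Assume that $T:L^1[0,1]\to Y$ is not representable. For a measurable set $E\subseteq[0,1]$ let
$$C_E=\operatorname{cl}\operatorname{conv}\{T1_H/|H|:H\subseteq E,\ |H|>0\},$$
where $|H|$ is the Lebesgue measure of $H$. These sets lie in the ball of radius $\|T\|$, they increase with $E$, and
$$C_{E_1\cup E_2}=\operatorname{cl}\operatorname{conv}(C_{E_1}\cup C_{E_2}).\tag{3}$$
There are $\eta>0$ and a non-null set $E_0$ such that $\operatorname{diam}C_E>2\eta$ for all non-null $E\subseteq E_0$. Indeed, otherwise exhaustion would give countably valued functions $\varphi_n$ with $\|T1_H-\int_H\varphi_n\|\le|H|/n$ for all $H$, and their limit in the essential supremum norm would represent $T$.

Let $(B_k)_{k\ge1}$ be closed balls of radius $\eta$ covering the closure of the range of $T$. Each non-null $E\subseteq E_0$ has a non-null subset $E'$ with $C_{E'}\cap B_k=\emptyset$. To see this, take $c\in C_E\setminus B_k$, choose $y^*$ and $\gamma$ with $\langle y^*,c\rangle>\gamma>\sigma_{B_k}(y^*)$, and put $E'=E\cap\{T^*y^*>\gamma\}$.

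By exhaustion there is a finite disjoint family $\mathcal P_k$ of such subsets $E'$ that covers $E_0$ up to measure $3^{-k}|E_0|$. The set $\Omega$ of points covered by every $\mathcal P_k$ is non-null. Fix a homeomorphic embedding of the product of the finite discrete spaces $\mathcal P_k$ into $[0,1]$. Applying it to the sequence of cells containing a point, we get a measurable function $\xi:\Omega\to[0,1]$. The inverse of the embedding is uniformly continuous. So there are $d_k>0$ such that points whose $\xi$-values differ by at most $2d_k$ lie in the same cell of $\mathcal P_k$. In particular,
$$C_{\{|\xi-t|\le d_k\}}\cap B_k=\emptyset\qquad\text{for all }t\in\mathbb R.\tag{4}$$

Define
$$h(y)=\inf\{s\in\mathbb R:y\in C_{\{\xi\le s\}}\}.$$
Its sublevel sets $\{h\le t\}=\bigcap_{s>t}C_{\{\xi\le s\}}$ are closed and convex. Its domain is the nonempty bounded set $C_\Omega$, on which $0\le h\le1$.

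Suppose that $y^*\in\partial h(y)$. Let $t=h(y)$ and take $k$ with $y\in B_k$. For $0<\varepsilon<d_k$ put
$$E_1=\{\xi\le t-d_k\},\qquad E_2=\{t-d_k<\xi\le t+\varepsilon\}.$$
Then $y\in C_{E_1\cup E_2}$, and the subgradient inequality gives
$$\langle y^*,c-y\rangle\le-d_k\ \text{ for }c\in C_{E_1},\qquad\langle y^*,c-y\rangle\le\varepsilon\ \text{ for }c\in C_{E_2}.$$
Thus $y\notin C_{E_1}$, and $E_2$ is non-null. If $E_1$ is null, then $y\in C_{E_2}$. Otherwise, by (3), $y=\lim(\lambda_nc_n+(1-\lambda_n)c_n')$ with $c_n\in C_{E_1}$, $c_n'\in C_{E_2}$ and $\lambda_n\in[0,1]$. The two inequalities force $\limsup\lambda_n\le\varepsilon/d_k$. In both cases
$$\operatorname{dist}\big(y,C_{\{|\xi-t|\le d_k\}}\big)\le2\|T\|\varepsilon/d_k.$$
Letting $\varepsilon\to0$ we contradict (4). Hence $R(h)=\emptyset$. □

## 3 Wolfe type duals for unconstrained scalar optimization problems

Let $A:X\to Y$ be a bounded linear operator and let $f$ on $X$ and $g$ on $Y$ be proper coercive functions. Consider the problem
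$$(P)\qquad\inf_{x\in X}\,[f(x)+g(Ax)].$$
The perturbation function $(x,y)\mapsto f(x)+g(Ax+y)$ leads to the Fenchel dual
$$(D_F)\qquad\sup_{y^*\in Y^*}q(y^*),\qquad q(y^*)=-f^*(-A^*y^*)-g^*(y^*),$$
and to the Wolfe type dual from [4]
$$(D_W)\qquad\sup_{\substack{u\in X,\ y\in Y,\ y^*\in Y^*,\\-A^*y^*\in\partial f(u),\ y^*\in\partial g(Au+y)}}\big[f(u)+g(Au+y)-\langle y^*,y\rangle\big].$$
We write $v(\cdot)$ for optimal values, with $\sup\emptyset=-\infty$. The equality case of the Young-Fenchel inequality gives
$$v(D_W)=\sup_{y^*\in\Lambda}q(y^*),\qquad\Lambda=\{y^*\in R(g):-A^*y^*\in R(f)\}.\tag{5}$$
Hence $v(D_W)\le v(D_F)\le v(P)$. By coercivity, $v(D_F)\ge q(0)>-\infty$.

**Definition 2.** Wolfe duality is *exact* for the operator $A$ and a class of functions if $v(D_W)=v(D_F)$ for all coercive $f$ and $g$ in that class.

**Lemma 2.** *Let $f$ be proper, coercive and lower semicontinuous. Assume that $A$ is upper semi-Fredholm, or that $A$ is Tauberian and $f$ is quasiconvex. Then*
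$$f_A(y)=\inf\{f(x):-Ax=y\}$$
*is proper, coercive and lower semicontinuous, and the infimum is attained whenever it is finite. If $f$ is convex, quasiconvex or relaxable, so is $f_A$.*

**Proof.** Properness and coercivity are clear. Let $-Ax_n\to y$ and $f(x_n)\to t<+\infty$. Then $(x_n)$ is bounded. In the first case it has a norm cluster point $x$. In the second case it has a weak* cluster point $x\in X^{**}$. As $A^{**}x=-y$, this point lies in $X$, and $f$ is weakly lower semicontinuous. Either way $-Ax=y$ and $f(x)\le t$. This proves lower semicontinuity and attainment.

Consequently the epigraph and the sublevel sets of $f_A$ are images of those of $f$ under continuous linear maps. Such maps preserve convexity, as well as convexity of the weak closure. □

**Theorem 4.** *Let $A:X\to Y$ be a bounded linear operator between Banach spaces. Wolfe duality is exact for $A$ and the class of*

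*(a) proper lower semicontinuous functions if and only if $A$ is upper semi-Fredholm and $Y$ has the RNP;*

*(b) proper lower semicontinuous quasiconvex functions if and only if $A$ is Tauberian and $Y$ has the RNP;*

*(c) relaxable functions if and only if $A$ is upper semi-Fredholm and $Y$ has the CPCP.*

*In each case, if the condition fails, then $(D_W)$ is infeasible for some coercive $f$ and $g$ in the class.*

**Proof.** *Sufficiency.* We have $q=-f_A^*-g^*$, and the attainment in Lemma 2 gives $R(f_A)\cap R(g)\subseteq\Lambda$. By Lemma 2 and Theorem 2 or Theorem 3, $\Lambda$ contains a dense subset of $U=U(f_A)\cap U(g)$. This set contains $0$, and $q$ is continuous on it. So $v(D_W)\ge\sup_Uq$. If $q(y^*)>-\infty$ and $0<t<1$, then $ty^*\in U$ and
$$q(ty^*)\ge tq(y^*)+(1-t)q(0).\tag{6}$$
Letting $t\to1$ we get $\sup_Uq=v(D_F)$.

*Necessity of the condition on $Y$.* If it fails, take $f=\|\cdot\|$ and let $g$ be the function without subgradients provided by Theorem 2 or Theorem 3. Then $\Lambda=\emptyset$.

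*Necessity of the condition on $A$ in (b).* Let $A$ be non-Tauberian. By (F3) there is a bounded closed convex set $Q$ that is not weakly compact, with $A(Q)$ relatively compact. By James' theorem some $\ell\in X^*$ does not attain its infimum $m$ on $Q$. Take $x_n\in Q$ with $\ell(x_n)\to m$ and $Ax_n\to b\in Y$. Consider the coercive convex lower semicontinuous functions
$$f=\delta_Q+\ell-m+\|A\cdot-b\|,\qquad g=\|\cdot-b\|.$$
Every $y^*\in R(g)$ fulfills $\|y^*\|\le1$. For such $y^*$ the function $f+\langle y^*,A\cdot-b\rangle$ is strictly positive and tends to $0$ along $(x_n)$. It has no minimizer, so $\Lambda=\emptyset$.

*Necessity of the condition on $A$ in (a) and (c).* Let $A$ fail to be upper semi-Fredholm. By (F4) it is compact on a separable closed infinite-dimensional subspace $Z$, with unit ball $B_Z$ and unit sphere $S_Z$. Take functionals $x_k^*$ of norm one that separate the points of $Z$, and put
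$$s(x)=\|Ax\|+\sum_{k\ge1}2^{-k}|\langle x_k^*,x\rangle|,\qquad f=s+\delta_{S_Z},\qquad g=\|\cdot\|.$$
As $s$ is weakly continuous on $B_Z$ and $S_Z$ is weakly dense in $B_Z$, we have $\tilde f=s+\delta_{B_Z}$. So $f$ is relaxable. For $\|y^*\|\le1$ the function $f+A^*y^*$ is strictly positive with infimum $0$. Again $\Lambda=\emptyset$. □

**Remark 1.** A related characterization of Tauberian operators, by closedness of the images of bounded closed convex sets, is due to Neidinger and Rosenthal [19].

We turn to convex data, by which we mean proper convex lower semicontinuous functions. In every pair of Banach spaces, a gap for one convex problem can be turned into infeasibility for another.

**Theorem 5.** *Let $A:X\to Y$ be a bounded linear operator between Banach spaces.*

*(a) Wolfe duality is exact for $A$ and convex data if and only if $(D_W)$ is feasible for all coercive convex data.*

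*(b) This can happen only if $A$ is Tauberian. If $Y$ has the CPCP, it happens if and only if $A$ is Tauberian.*

**Proof.** Part (b) is contained in the proof of Theorem 4. The counterexample for a non-Tauberian operator is convex, and for convex $f$ and Tauberian $A$ the function $f_A$ is convex, so that Theorem 2 applies.

In (a) only sufficiency needs a proof. Let $f,g$ be coercive convex data and $\gamma<v(D_F)$. By (6) there is $y_0^*=ty_1^*$, with $0<t<1$ and $q(y_1^*)>-\infty$, such that $q(y_0^*)>\gamma+2\varepsilon$ for some $\varepsilon>0$. The functions $f+A^*y_0^*$ and $g-y_0^*$ are coercive. Subtract their infima and call the results $f_0$ and $g_0$. For $h\in\{f_0,g_0\}$ define
$$\hat h(x)=\inf_{\lambda\ge1}\{\lambda h(x/\lambda)+(\lambda-1)\varepsilon\}.$$
The expression in braces is jointly convex, lower semicontinuous and at least $(\lambda-1)\varepsilon$. Hence $\hat h$ is proper, convex and lower semicontinuous, and the infimum is attained. Since $h$ is nonnegative and coercive, $h\ge a\|\cdot\|-\varepsilon$ for some $a>0$. The same inequality follows for $\hat h$.

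Let $x^*\in\partial\hat h(x)$, with the infimum attained at $\bar\lambda$. Then $(x/\bar\lambda,\bar\lambda)$ minimizes
$$(w,\lambda)\mapsto\lambda\big(h(w)-\langle x^*,w\rangle+\varepsilon\big)$$
subject to $\lambda\ge1$. This implies $x^*\in R(h)$ and $h^*(x^*)\le\varepsilon$.

By hypothesis the Wolfe dual for the data $\hat f_0,\hat g_0$ has a feasible multiplier $y^*$. By what was just shown, $y_0^*+y^*\in\Lambda$ and
$$q(y_0^*+y^*)=q(y_0^*)-f_0^*(-A^*y^*)-g_0^*(y^*)>\gamma.$$
Thus $v(D_W)=v(D_F)$. □

For many spaces the convex case is equivalent to the absence of the phenomenon discovered by Edelstein and Thompson. The idea of using infinitely many copies of a space that contains its square is borrowed from Schachermayer [20].

**Theorem 6.** *Let $Y\ne\{0\}$ be weakly compactly generated, for instance separable, and let it contain a subspace isomorphic to $Y\times Y$. The following are equivalent.*

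*(i) Wolfe duality is exact for the identity of $Y$ and convex data.*

*(ii) For any two nonempty bounded closed convex subsets of $Y$, some nonzero functional attains its supremum on both.*

*(iii) For all convex data $h_1,h_2$ on $Y$, the set $R(h_1)\cap R(h_2)$ contains a dense subset of $U(h_1)\cap U(h_2)$.*

**Proof.** The implication (iii)⇒(i) follows as in Theorem 4.

For (i)⇒(ii), given the sets $C_1,C_2$, take $f=\delta_{-C_1}$ and $g=\delta_{C_2+b}$. Then $q=-\sigma_{C_1}-\sigma_{C_2}-\langle\cdot,b\rangle$. For large $\|b\|$ we have $v(D_F)>0=q(0)$. So $\Lambda$ contains a nonzero functional, as required.

Assume that (iii) fails. After subtracting affine functions we may suppose that $h_1,h_2$ are nonnegative and coercive and that $R(h_1)\cap R(h_2)$ contains no functional of norm less than $\varepsilon$. Decrease $\varepsilon$ so that both $h_j-2\varepsilon\|\cdot\|$ are bounded below, and put $\varphi_j=h_j+\delta_{\{h_j\le M\}}$. For $M$ large enough, $\varphi_j-y^*$ and $h_j-y^*$ have the same minimizers whenever $\|y^*\|<\varepsilon$.

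Choose operators $T_1,T_2$ on $Y$ with $\|T_1x+T_2y\|\ge\max\{\|x\|,\|y\|\}$. Let $J_i=\lambda_iT_2^{i-1}T_1$, where $\lambda_i>0$ is such that $\|J_i\|\le4^{-i}$. By induction and passage to the limit,
$$\Big\|\sum_{i\ge1}J_ix_i\Big\|\ge\lambda_k\|x_k\|$$
for all bounded sequences $(x_i)$ and all $k$. Therefore the formula
$$F_j\Big(\sum_iJ_ix_i\Big)=\sum_i2^{-i}\varphi_j(x_i),\qquad x_i\in\operatorname{dom}\varphi_j,$$
with $F_j=+\infty$ elsewhere, defines a convex function with bounded domain. It is lower semicontinuous by the same estimate and Fatou's lemma.

Let $W$ be a weakly compact absolutely convex set with dense span, and put
$$C_j=\{x+(M-t)w:F_j(x)\le t\le M,\ w\in W\}.$$
These sets are nonempty, bounded and convex. They are closed because $[0,M]\times W$ is weakly compact and $\operatorname{epi}F_j$ is weakly closed.

Suppose that $y^*\ne0$ attains its supremum on both, and let $\theta=\sigma_W(y^*)>0$. Then $y^*-\theta F_j$ attains its supremum. Maximizing separately in each $x_i$, we find that
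$$2^i\theta^{-1}J_i^*y^*\in R(\varphi_1)\cap R(\varphi_2)\qquad\text{for all }i.$$
These functionals tend to $0$, a contradiction. So (ii) fails. □

**Remark 2.** Some condition on $Y$ is needed even for convex data. Let $Y$ contain a copy $Z$ of $c_0$. Apply the proof of (i)⇒(ii) to the two subsets of $Z$ given by [12], with $b\in Z$ large. Then $\Lambda=Z^\perp$, so that $v(D_W)=0<v(D_F)$.

## 4 Wolfe type vector duals

Let $V$ be a finite-dimensional space, partially ordered by a nontrivial pointed closed convex cone $K$. As in [5], $V^\bullet=V\cup\{\infty_K\}$, and $K^{*0}$ is the set of functionals that are strictly positive on $K\setminus\{0\}$. Here it equals the interior of the dual cone. For proper vector functions $f:X\to V^\bullet$ and $g:Y\to V^\bullet$ consider
$$(PVA)\qquad\operatorname*{Min}_{x\in X}F(x),\qquad F=f+g\circ A.$$
Its vector Wolfe dual $(DVA_W)$ from [5] consists in maximizing
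$$h_W^A(v^*,y^*,u,y,r)=f(u)+g(Au+y)-\frac{\langle y^*,y\rangle}{\langle v^*,r\rangle}r$$
over the set $\mathcal B_W^A$ of all $(v^*,y^*,u,y,r)\in K^{*0}\times Y^*\times X\times Y\times(K\setminus\{0\})$ with
$$-A^*y^*\in\partial(v^*f)(u),\qquad y^*\in\partial(v^*g)(Au+y).$$
Here $(v^*f)=\langle v^*,f(\cdot)\rangle$, with $\langle v^*,\infty_K\rangle=+\infty$.

In the absence of primal solutions, the role of the optimal values is played by the *properly minimal points* of the closed upper image
$$\mathcal U=\operatorname{cl}(F(\operatorname{dom}F)+K),$$
that is, the points at which some $v^*\in K^{*0}$ attains its minimum on $\mathcal U$. The next statement uses Theorem 1 in full, including the approximation of the first component.

**Theorem 7.** *Let $Y$ have the CPCP and let $A$ be Tauberian. Assume that*

*(i) $f$ and $g$ are $K$-convex;*

*(ii) for each $v^*\in K^{*0}$ the functions $(v^*f)$ and $(v^*g)$ are lower semicontinuous and have everywhere finite conjugates;*

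*(iii) $\bigcup_{\lambda>0}\lambda(\operatorname{dom}g-A(\operatorname{dom}f))$ is a closed linear subspace.*

*Then every properly minimal point of $\mathcal U$ belongs to $\operatorname{cl}(h_W^A(\mathcal B_W^A))$. The approximating dual points can be chosen with any prescribed $r\in K\setminus\{0\}$.*

**Proof.** The space $Y\times\mathbb R$ has the CPCP. Indeed, restrict a given bounded convex set to an open slice on which the last coordinate is close to its supremum, and apply the CPCP to the projection of this slice on $Y$. By induction $Y\times V$ has the CPCP, too. Consider in it the convex sets
$$E_1=\{(-Ax,d):x\in\operatorname{dom}f,\ d\in f(x)+K\},$$
$$E_2=\{(w,d):w\in\operatorname{dom}g,\ d\in g(w)+K\}.$$
The relation $d\in g(w)+K$ is equivalent to $(v^*g)(w)\le\langle v^*,d\rangle$ for all $v^*\in K^{*0}$. So $E_2$ is closed. Likewise the $K$-epigraph of $f$ is closed, hence weakly closed. Since each $(v^*f)$ is coercive and $A$ is Tauberian, the argument of Lemma 2 shows that $E_1$ is closed. For $v^*\in K^{*0}$ we have
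$$\sigma_{E_1}(y^*,-v^*)=(v^*f)^*(-A^*y^*),\qquad\sigma_{E_2}(y^*,-v^*)=(v^*g)^*(y^*).$$
Let $E=\operatorname{cl}(E_1+E_2)$. By (ii), $U(\delta_E)$ contains the open set $Y^*\times(-K^{*0})$.

Let $\bar d\in\mathcal U$ minimize $\bar v^*\in K^{*0}$. Then $(0,\bar d)\in E$. For convex data on Banach spaces, condition (iii) ensures Fenchel duality with dual attainment (see [1] and [23, Theorem 2.8.3]). Hence there is $\bar y^*$ with
$$\langle\bar v^*,\bar d\rangle=\inf_{x\in X}(\bar v^*F)(x)=-\sigma_E(\bar y^*,-\bar v^*).$$
This says that $((0,\bar d),(\bar y^*,-\bar v^*))\in G(\delta_E)$. By Theorem 1 this pair is the $\tau$-limit of a net
$$\big((y_\alpha,d_\alpha),(y_\alpha^*,-v_\alpha^*)\big)\in G(\delta_E)$$
whose first components are Kadec points. We may assume that $v_\alpha^*\in K^{*0}$.

By Proposition 1, $(y_\alpha,d_\alpha)$ is the sum of two points that maximize $(y_\alpha^*,-v_\alpha^*)$ on $E_1$ and $E_2$, respectively. As $v_\alpha^*$ is strictly positive on $K\setminus\{0\}$, they have the forms $(-Au_\alpha,f(u_\alpha))$ and $(w_\alpha,g(w_\alpha))$. Thus $w_\alpha=Au_\alpha+y_\alpha$, and the maximality of the two points means that $(v_\alpha^*,y_\alpha^*,u_\alpha,y_\alpha,r)\in\mathcal B_W^A$.

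The net $(y_\alpha)$ is weakly null and, by (1), eventually bounded. Therefore $\langle y_\alpha^*,y_\alpha\rangle\to0$. As $V$ is finite-dimensional, $d_\alpha\to\bar d$ in norm. Consequently
$$h_W^A(v_\alpha^*,y_\alpha^*,u_\alpha,y_\alpha,r)=d_\alpha-\frac{\langle y_\alpha^*,y_\alpha\rangle}{\langle v_\alpha^*,r\rangle}r\longrightarrow\bar d.\qquad\square$$

**Remark 3.** The conjugates in (ii) are finite whenever the two domains are bounded. If $(PVA)$ has no properly efficient solution, then all dual feasible points have $y\ne0$, by [5, Corollary 1]. So Theorem 7 depends on the perturbation variable, which is set to zero in the strong duality statement [5, Theorem 8].

The vector Wolfe dual of Fenchel type to a constrained problem is the special case of $(DVA_W)$ in which $A$ is the identity, the first function is the vector indicator of the feasible set and the second is the objective. Theorem 7 thus applies to it. The classical Wolfe dual, which comes from the Lagrange perturbation, behaves differently.

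**Example 1.** Let $X$ be a nonreflexive space with the CPCP and unit ball $B$. Let $\ell\in X^*$ fail to attain its norm and let $r\in K\setminus\{0\}$. Take as objective the function $\varphi$ equal to $\ell(\cdot)r$ on $2B$ and to $\infty_K$ elsewhere. Minimize it over $B$, with the trivial inequality constraint $-1\le0$.

A feasible point of the Wolfe or Mond-Weir dual of Lagrange type would fulfill $0\in\partial((v^*\varphi)+\delta_B)(u)$, so that $u$ would minimize $\ell$ on $B$. Both duals are therefore infeasible. The hypotheses of Theorem 7 hold, and the properly minimal point $-\|\ell\|r$ lies in the closure of the image of the Wolfe dual of Fenchel type.

## 5 Conclusions and further challenges

For coercive data on Banach spaces, the agreement of the Wolfe dual with the Fenchel dual is governed by the operator and by the geometry of the perturbation space. We have characterized it for lower semicontinuous data, for lower semicontinuous quasiconvex data and for relaxable data. For nonconvex data these statements compare the two duals and do not exclude a gap between the Fenchel dual and the primal problem. For convex data, a regularity condition such as (iii) in Theorem 7 closes that gap as well.

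In the convex case the result is less complete. The CPCP is sufficient for Tauberian operators, but we do not claim that it is necessary. Theorem 5 reduces exactness to feasibility. Theorem 6 reduces it, for the identity of a weakly compactly generated space containing its square, to the existence of common support functionals. It would be of interest to remove the hypothesis on the square and to describe the spaces in question intrinsically. Another question is whether Theorem 7 has a counterpart for infinite-dimensional image spaces with the weak topology.
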